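# On the Number of Inner Products Needed for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the least computation with which principal components can be learned from Gaussian samples by an algorithm that forms linear combinations and inner products of the samples. Only inner products are charged. Arithmetic is exact, and samples, memory and data reuse are unlimited. The covariance has a fixed number $p$ of leading eigenvalues $1+\theta_a+o(1)$, with known $\theta_1>\cdots>\theta_p>0$. Its other eigenvalues are at most one, their squares sum to at most $r$, and its dimension is arbitrary. Each extracted component must have normalized mean square error at most $\varepsilon$, where $r^{-o(1)}\le\varepsilon\le1/2$ and $r\to\infty$. For $p=1$, the worst-case cost is $(1+o(1))\,r(\log r+1/\varepsilon)/\theta_1^2$, and the linear form of Oja's rule attains it. For general $p$, the cost is $(1+o(1))\,r\log r/\theta_p^2$ when $\varepsilon\log r\to\infty$, and $(1+o(1))\sum_a r/(\theta_a^2\varepsilon)$ when $\varepsilon\log r\to0$. Between these regimes we determine it within a factor of $2+o(1)$. Thus finding all $p$ components costs asymptotically no more than finding the weakest, whereas the costs of refining them add.**

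***Index Terms*—Computation versus convergence, Oja's rule, PCA algorithms, query complexity.**

## I. Introduction

Algorithms for principal component analysis (PCA) differ in how many updates they need and in how much each update costs. Chatterjee, Roychowdhury and Chong [5] asked what a more expensive update buys. With $A_k=x_kx_k^T$, they compared the Oja–Sanger rule [15], [17]

$$W_{k+1}=W_k+\eta_k\big(A_kW_k-W_k\mathrm{UT}_\gamma[W_k^TA_kW_k]\big)\tag{1}$$

with Xu's rule [22]

$$W_{k+1}=W_k+\eta_k\big(2A_kW_k-W_k\mathrm{UT}_\gamma[W_k^TA_kW_k]-A_kW_k\mathrm{UT}_\gamma[W_k^TW_k]\big).\tag{2}$$

The operator $\mathrm{UT}_\gamma$ keeps the upper triangle and weights its off-diagonal part by $\gamma$. For $p$ units, rule (1) takes $p$ inner products per sample, and (2) takes a further $p(p+1)/2$.

We ask the same question of every algorithm built from linear combinations and inner products of samples. When initialized from samples, this class includes (1) and (2) over any number of epochs, momentum and averaging methods, variance-reduced methods [18], Lanczos iteration and incremental singular value decompositions. We count inner products and let everything else be free.

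Earlier work gives three kinds of answer.

1) *Sample counts.* Oja's rule needs a nearly optimal number of samples [1], [9], [10]. Lower bounds on samples do not say how much work each sample requires.

2) *Particular algorithms.* In the $d$-dimensional spiked model, online gradient methods leave a random start after order $d\log d$ steps [2], and Dey [7] locates the transition for Oja's rule. Batch PCA obtains a nonzero correlation from $O(d)$ samples [16]. These results leave open whether reusing data can remove the logarithm from the total work.

3) *Queries to a given matrix.* Simchowitz, El Alaoui and Recht [19] determine, up to constants, the number of matrix–vector products needed for a deformed Wigner matrix. Kacham and Woodruff [12] bound the number of rounds of adaptive linear measurements. Needell, Swartworth and Woodruff [14] show that an Oja-type iteration is optimal, up to logarithmic factors, for one-sided testing of positive semidefiniteness by bilinear queries.

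To our knowledge, none of these works gives the leading constant of the computational cost of learning principal components, or shows how that cost is shared among the components.

Our results concern Gaussian data, a fixed number of distinct leading eigenvalues known up to $o(1)$, and errors $\varepsilon\ge r^{-o(1)}$, where $r$ is an effective dimension. In the worst case over the covariances of Section II, we prove the following.

1) For one component, the linear form of Oja's rule with a suitable gain is optimal, including the leading constant. Extra memory, repeated epochs and more elaborate updates save only a vanishing fraction of its inner products.

2) At moderate accuracy, $p$ components cost asymptotically the same as the $p$th alone. We attain this with one search vector in place of the $p$ vectors of (1) and (2).

3) At high accuracy, no such sharing is possible, and the costs of the components add.

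Section II defines the model. Section III states the theorems and proves the lower bound. Section IV gives the algorithm, and Section V discusses what remains open.

## II. Background and Definitions

Let $A$ be a covariance matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $\phi_1,\phi_2,\ldots$. Fix $p$ and $\theta_1>\cdots>\theta_p>0$. Limits are taken as the integer $r$ tends to infinity. Logarithms are natural, and $C$ denotes constants that depend only on $p$ and the $\theta_a$. For matrices, $\langle M,N\rangle=\mathrm{tr}\,M^TN$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

*Assumption (A1):* The samples $x_1,x_2,\ldots$ are independent with law $N(0,A)$.

*Assumption (A2):* The matrix $A$ belongs to the class $\mathcal C_r$ of covariances, of any finite dimension, for which

$$|\lambda_a-1-\theta_a|\le\delta\quad(a\le p),\qquad \lambda_{p+1}\le1,\qquad\sum_{j>p}\lambda_j^2\le r .$$

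Here $\delta=\delta_r$ is any sequence with $\delta\to0$ and $\delta\ge r^{-1/3}$.

*Assumption (A3):* The target error satisfies $\varepsilon\le1/2$ and $\log(1/\varepsilon)=o(\log r)$.

An *algorithm of cost $T$* makes $T$ queries. In each query it chooses two finitely supported real sequences $u,v$ and receives the exact value of

$$\Big(\sum_iu_ix_i\Big)^T\Big(\sum_iv_ix_i\Big).$$

It then names the coefficients of $p$ linear combinations $w^1,\ldots,w^p$ of the samples. Every choice may be any measurable function of the earlier answers and a random seed. The parameters in (A2) and (A3) are known to the algorithm.

A unit with weight $w$ has output $w^Tx$. We measure how well this output reproduces the $a$th principal component of a new sample:

$$\mathrm{err}_a(w)=\min_{\beta\in\mathbb R}\frac{\mathbb E_x(\phi_a^Tx-\beta w^Tx)^2}{\lambda_a}=1-\frac{\lambda_a(\phi_a^Tw)^2}{w^TAw}.\tag{3}$$

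The error is one if $w^TAw=0$. Let $T^*$ be the least cost of an algorithm with $\mathbb E\,\mathrm{err}_a(w^a)\le\varepsilon$ for all $a\le p$ and all $A\in\mathcal C_r$.

We use two published results.

*Proposition (P1):* Let $Z'$ be a $d_1\times n$ matrix of independent standard normal entries. Let $\Xi$ be standard Gaussian in the space of symmetric $n\times n$ matrices with the inner product above. For fixed $n$, the total variation distance between the laws of $(Z'^TZ'-d_1I)/\sqrt{2d_1}$ and $\Xi$ tends to zero as $d_1\to\infty$.

*Proof:* See [4], [11]. □

*Proposition (P2):* Let $L_j$ be predictable symmetric $n\times n$ matrices with $\|\sum_jL_j^2\|\le v$. Let each $\xi_j$ be standard normal given the past. Then, for $y>0$,

$$\Pr\Big(\max_t\Big\|\sum_{j\le t}\xi_jL_j\Big\|\ge y\Big)\le2n\,e^{-y^2/(2v)}.$$

*Proof:* Apply the tail bound for adapted sequences in [20, Section 2], using $\mathbb Ee^{\vartheta\xi L}=e^{\vartheta^2L^2/2}$. □

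## III. The Least Computation for a Given Mean Square Error

Define the search and refinement costs

$$S_a=\frac{r\log r}{\theta_a^2},\qquad R_a=\sum_{b=a}^p\frac{r}{\theta_b^2\,\varepsilon}.$$

*Theorem 1:* Let (A1)–(A3) hold.

(a) Fix $a\le p$ and $0<\tau<1$. Every algorithm of cost at most $\tau S_a$ has

$$\sup_{A\in\mathcal C_r}\mathbb E\,\mathrm{err}_a(w^a)\ge1-r^{\tau-1+o(1)}.$$

(b) $T^*\ge(1-o(1))\max_{a\le p}(S_a+R_a)$.

*Theorem 2:* Under (A1)–(A3), $T^*\le(1+o(1))(S_p+R_1)$. This bound is attained by a one-pass algorithm that stores $O(p)$ vectors and uses at most one inner product per sample. For $p=1$, it is the recursion $w\leftarrow w+\eta_kx_kx_k^Tw$ with deterministic gains, up to rescaling.

*Corollary:* Under (A1)–(A3),

$$T^*=(1+o(1))\times\begin{cases}\dfrac r{\theta_1^2}\Big(\log r+\dfrac1\varepsilon\Big)&\text{if }p=1,\\[2mm] \dfrac{r\log r}{\theta_p^2}&\text{if }\varepsilon\log r\to\infty,\\[2mm] \displaystyle\sum_{a=1}^p\frac r{\theta_a^2\varepsilon}&\text{if }\varepsilon\log r\to0.\end{cases}$$

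In all cases the two theorems agree within a factor of $2+o(1)$, since $\max(S_p,R_1)\ge(S_p+R_1)/2$.

*Outline of Approach:* A long tail of small eigenvalues adds a little Gaussian noise to the Gram matrix. This noise alone is too weak to give the right constant, but it controls the queries in directions that are seldom used. We reveal the few heavily used directions in full, which makes queries involving them linear in the data. Two inequalities then link what is known about an eigenvector to what is known about the projections of the samples on it.

Both inequalities use the integration by parts behind the van Trees inequality [8]. Bounding the growth of an overlap over adaptive queries follows the general plan of [19].

### A. Reduction to Linear and Weak Quadratic Observations

*Step 1: Finitely Many Samples.* We may assume $r\le T\le r^{1+o(1)}$. A smaller cost can be padded, and the bounds to be proved are at most $r^{1+o(1)}$.

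Orthonormalize the coefficient sequences in the order in which the algorithm names them. Each new sequence is determined by the seed and the sample combinations already formed. By rotation invariance, its own combination is a fresh $N(0,A)$ vector. Hence we may assume that only $n=2T+p$ samples are used. From now on, every conditioning includes the seed.

*Step 2: A Random Covariance.* Put

$$d=r-\lceil r/\log r\rceil,\qquad s^2=2(r-d)=d^{1-o(1)}.$$

Let $F=[f_1\cdots f_p]$ have independent $N(0,I_d/d)$ columns. We use the covariance

$$A_F\oplus\mu I_{d_1},\qquad A_F=I_d+\sum_a\theta_af_af_a^T,\qquad \mu^2d_1=r-d .$$

For the rest of this section, $\lambda_a$ and $\phi_a$ are the leading eigenvalues and eigenvectors of $A_F$. The first $d$ coordinates of the samples form the matrix

$$X=Z+\sum_a\sqrt{\theta_a}\,f_az_a^T,$$

where $Z\in\mathbb R^{d\times n}$ and the $z_a\in\mathbb R^n$ are standard Gaussian, independent of each other and of $F$.

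The bound $\|F^TF-I\|\le d^{-1/2}\log d$ fails with probability smaller than every power of $1/d$. When it holds, the distinctness of the $\theta_a$ gives, with suitable signs,

$$|\lambda_a-1-\theta_a|+\|\phi_a-f_a\|\le Cd^{-1/2}\log d .\tag{4}$$

The other eigenvalues of $A_F$ equal one. So for large $d_1$ the covariance then lies in $\mathcal C_r$.

By (P1), we can take $d_1$ so large that replacing the Gram matrix by $X^TX+\mu d_1I+s\Xi$ changes the joint law by at most $r^{-2}$ in total variation. Each query is a linear functional of this matrix. Subtract the known multiple of $I$ and orthonormalize the functionals in order. The observations become

$$y_t=\langle M_t,X^TX\rangle+s\xi_t,\qquad t=1,\ldots,T.\tag{5}$$

Here $M_t$ is symmetric, is determined by the earlier answers, and has $\|M_t\|_F\le1$. The $\xi_t$ are independent standard normal variables, independent of $(F,Z,z_1,\ldots,z_p)$. A redundant query is represented by $M_t=0$ and a fresh $\xi_t$.

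*Step 3: Splitting the Queries.* Fix $0<c<1/3$, and put

$$\Delta=d^{1-2c},\qquad h=T/\Delta+p=d^{2c+o(1)}.$$

Start with $K_0=0$. For $t\le T$, let $U_t$ be the span of the eigenvectors of $K_{t-1}$ with eigenvalue at least $\Delta$. Let $\Pi_t$ be the orthogonal projector on $U_t$, and $\Pi_t^\perp=I-\Pi_t$. Define

$$L_t=\Pi_t^\perp M_t\Pi_t^\perp,\qquad K_t=K_{t-1}+L_t^2,\qquad N_t=X\Pi_tM_t\Pi_t^\perp .$$

On $U_t$, the matrix $K_t$ agrees with $K_{t-1}$. On the invariant subspace $U_t^\perp$, its norm is at most $\Delta+1$. Therefore the $U_t$ increase and $\|K_t\|\le2\Delta$. Since $\mathrm{tr}\,K_t\le T$, we also have $\dim U_t\le T/\Delta$.

Let $U_{T+1}$ be spanned by $U_T$ and the $p$ output coefficient vectors, and set $M_{T+1}=0$. Then $\dim U_t\le h$ for all $t\le T+1$.

Let $\mathcal Y_t$ be the record of

$$X\Pi_j,\qquad\langle N_j,X\rangle,\qquad y'_j=\langle L_j,X^TX\rangle+s\xi_j\qquad(j\le t).$$

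It determines the answers of the algorithm, because

$$y_j=y_j'+2\langle N_j,X\rangle+\langle M_j,(X\Pi_j)^T(X\Pi_j)\rangle .$$

The columns of $N_j$ lie in the subspace $H_j=XU_j$ of $\mathbb R^d$.

Put $B_t=\sum_{j\le t}\xi_jL_j$. By (P2) and Gaussian norm bounds, we have (4) and

$$\|X\|^2+\sum_a\|z_a\|^2\le Cn=d^{1+o(1)},\qquad\max_t\|B_t\|\le\sqrt\Delta\,\log d,\tag{6}$$

except on an event of probability smaller than every power of $1/d$. The variables to which we apply these bounds have polynomially bounded second moments. The exceptional event therefore contributes $O(d^{-10})$ to their expectations, and we absorb this contribution without further comment. We never condition on this event. All estimates below are uniform in $t$ and in the algorithm.

*Step 4: Two Measures of Progress.* Let $\psi_{a,t}$ be the projection of $\phi_a$ on $A_F^{1/2}H_t$. Define

$$q_a(t)=\|\psi_{a,t}\|^2=\max_{0\ne g\in H_t}\frac{\lambda_a(\phi_a^Tg)^2}{g^TA_Fg},\qquad\bar q_a(t)=\mathbb Eq_a(t),$$

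with $q_a(t)=0$ if $H_t=\{0\}$. The first $d$ coordinates of each output lie in $H_{T+1}$. The other coordinates only enlarge the denominator in (3). Averaging over $F$ gives

$$\sup_{A\in\mathcal C_r}\mathbb E\,\mathrm{err}_a(w^a)\ge1-\bar q_a(T+1)-O(r^{-2}).\tag{7}$$

The vector $\zeta_a=X^T\phi_a/\sqrt{\lambda_a}$ is standard Gaussian given $F$. Define

$$\Omega_t=\Pi_t+\frac{\Pi_t^\perp K_t\Pi_t^\perp}{2\Delta},\qquad m_a(t)=\mathbb E\,\zeta_a^T\Omega_t\zeta_a .$$

Since $K_t\preceq2\Pi_tK_t\Pi_t+2\Pi_t^\perp K_t\Pi_t^\perp$, we have

$$\Pi_t\preceq\Omega_t\preceq I,\qquad\mathrm{tr}\,\Omega_t\le2h,\qquad K_t\preceq4\Delta\Omega_t .\tag{8}$$

### B. Two Information Inequalities

*Step 1: Integration by Parts.* Call a matrix $V\in\mathbb R^{d\times n}$ *admissible* at time $t$ if $V\Pi_t=0$ and $\langle N_j,V\rangle=0$ for all $j\le t$. With the record held fixed, put

$$\Lambda(X)=\frac1{2s^2}\sum_{j\le t}\big(y_j'-\langle L_j,X^TX\rangle\big)^2 .$$

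Its second derivative in direction $V$, at the true $X$, is

$$\mathcal H(V)=\frac4{s^2}\sum_{j\le t}\langle XL_j,V\rangle^2-\frac2s\langle B_t,V^TV\rangle .\tag{9}$$

*Lemma 1:* Suppose that, given side information $\mathcal Z$, we have $X=X_0+\mathcal A\omega$ with $\omega$ standard Gaussian. Here $X_0$ and the linear map $\mathcal A$ are determined by $\mathcal Z$, and $(\mathcal Z,\omega)$ is independent of the $\xi_j$. Let $v,v'$ be determined by $(\mathcal Z,\mathcal Y_t)$, and let $V=\mathcal Av$ be admissible. Set $\sigma_v=\langle\omega,v\rangle+\partial_V\Lambda(X)$. Then, with expectations conditional on $(\mathcal Z,\mathcal Y_t)$,

$$\mathbb E[\sigma_v\langle\omega,v'\rangle]=\langle v,v'\rangle,\qquad\mathbb E[\sigma_v^2]=\|v\|^2+\mathbb E[\mathcal H(V)].$$

*Proof:* Each observation is of one of two types. It either fixes a linear functional of $X$ that is determined by the earlier observations, or multiplies the conditional density by the likelihood of some $y_j'$. By induction, the conditional law of $\omega$ has density proportional to

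$$\exp\big(-\|\omega\|^2/2-\Lambda(X_0+\mathcal A\omega)\big)$$

on the affine space cut out by the linear observations.

Admissibility says that $v$ is parallel to this space. Integration by parts along $v$ therefore gives $\mathbb E[\sigma_vP]=\mathbb E[\partial_vP]$ for every polynomial $P(\omega)$. There is no boundary term because $\Lambda\ge0$. Take $P=\langle\omega,v'\rangle$, and then $P=\sigma_v$. □

In the next two proofs we omit the indices $a$ and $t$ where possible.

*Step 2: Information About the Eigenvector.*

*Lemma 2:* For all $a\le p$ and $t\le T+1$,

$$\bar q_a(t)\le(1+o(1))\frac{\theta_a^2m_a(t)}d+\frac{Ch}d,\tag{10}$$

$$1-\bar q_a(t)\ge\frac{1-o(1)}{1+\theta_a+\theta_a^2m_a(t)/d}-d^{-1/3}.\tag{11}$$

*Proof:* Let $\mathcal Z$ consist of all the $z_b$ and all the $f_b$ with $b\ne a$. Take $\omega=(\sqrt d\,f,Z)$. Write

$$z_\parallel=\Pi z,\qquad z_\perp=\Pi^\perp z,\qquad m'=\mathbb E\,z^T\Omega z,\qquad Q=\mathbb E\|P_Hf\|^2,$$

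where $P_H$ is the projector on $H$. Let $g$ run through an orthonormal basis of $H^\perp$, whose dimension is $d'\ge d-h$. Use the directions

$$v_g=\big(g,\,-\sqrt{\theta/d}\;gz_\parallel^T\big),\qquad V_g=\sqrt{\theta/d}\;gz_\perp^T .$$

Each $V_g$ is admissible, since the columns of the $N_j$ lie in $H$. Lemma 1 gives $\mathbb E\sum_g\sigma_{v_g}\sqrt d\,f^Tg=\mathbb Ed'$. By the Cauchy–Schwarz inequality,

$$(d-h)^2\le d(1-Q)\Big(d+\theta m'+\mathbb E\sum_g\mathcal H(V_g)\Big).\tag{12}$$

We bound the two terms of (9). By (6), the first contributes at most

$$\frac{4\theta}{s^2d}\,\mathbb E\big[\|X\|^2z_\perp^TKz_\perp\big]\le d^{-2c+o(1)}(m'+h).$$

The second contributes $-2\theta/s$ times the expectation of

$$\frac{d'}d\,z_\perp^TBz_\perp=z^TBz-2z_\parallel^TBz+z_\parallel^TBz_\parallel-\Big(1-\frac{d'}d\Big)z_\perp^TBz_\perp .$$

Given $z$, the process $B_t$ is a martingale. Hence

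$$\mathbb E\,z^TBz=0,\qquad\mathbb E\|Bz\|^2=\mathbb E\,z^TKz\le4\Delta m'.$$

It follows that $\mathbb E|z_\parallel^TBz|\le2\sqrt\Delta\,m'$. By (6), the last two terms have expected absolute value at most $\sqrt\Delta\,d^{o(1)}(m'+h)$. Since $\sqrt\Delta/s=d^{-c+o(1)}$, we obtain

$$\mathbb E\sum_g\mathcal H(V_g)\le d^{-c+o(1)}(m'+h).\tag{13}$$

Next we compare $m'$ with $m$. Given $F$, Gaussian regression yields $z=\sqrt\theta\,X^TA_F^{-1}f+z^\circ$. The residual $z^\circ$ is centered, has covariance at most $I$, and is conditionally independent of $X$ and the $\xi_j$. It contributes at most $2h$ to $m'$. By (4) and (6), the vector $X^TA_F^{-1}f$ is within distance $d^{o(1)}$ of $\zeta/\sqrt\lambda$. Therefore

$$m'\le(1+o(1))\frac{\theta}{1+\theta}\,m+3h .$$

Together with (12) and (13), this gives

$$1-Q\ge\frac{(1-h/d)^2}{1+\varrho},\qquad\varrho=(1+o(1))\frac{\theta^2m}{(1+\theta)d}+\frac{Ch}d .\tag{14}$$

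In particular, $Q\le\varrho+2h/d$.

Finally, $A_F\succeq I+(\lambda-1)\phi\phi^T$ implies

$$q\le\lambda\|P_H\phi\|^2,\qquad1-q\ge(1-\|P_H\phi\|^2)/\lambda .$$

By (4), $\mathbb E\|P_H\phi\|^2$ is at most $(1+o(1))Q+d^{-1+o(1)}$. It is also at most $Q+d^{-1/2+o(1)}$. With (14), the first bound gives (10) and the second gives (11). □

*Step 3: Information About the Sample Projections.* Put $\nu=\lceil d^{1-c}\rceil$. Call the times $t_i=\min(i\nu,T+1)$, $i\ge1$, *checkpoints*. There are $d^{c+o(1)}$ of them. Let $j^+$ be the first checkpoint at or after $j$.

The next lemma says that one query supplies at most one unit of information, which the components must share.

*Lemma 3:* For every checkpoint $t$, there are random variables $\alpha_{a,j}\ge0$, for $a\le p$ and $j\le t$, such that

$$\sum_a\alpha_{a,j}\le1,\qquad\alpha_{a,j}\le q_a(j^+),\tag{15}$$

$$m_a(t)\le(1+o(1))\sum_{j\le t}\mathbb E\alpha_{a,j}+Ch .\tag{16}$$

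*Proof:* Take $\mathcal Z=F$ and $\omega=A_F^{-1/2}X$. Let $\mathcal F\subset\mathbb R^d$ be spanned by $\phi_1,\ldots,\phi_p$ and by the $\psi_{b,t'}$, for all $b\le p$ and all checkpoints $t'\le t$. Then $\dim\mathcal F\le d^{c+o(1)}$.

Apply the Gram–Schmidt procedure, in order, to the matrices

$$P_{\mathcal F}A_F^{1/2}N_j\Pi_t^\perp,\qquad j\le t.$$

Call the results $\tilde N_j$, with $\tilde N_j=0$ at a dependent step. Let $\mathcal P$ be the orthogonal projector on their span.

If $G$ lies in the span of $\tilde N_1,\ldots,\tilde N_j$, each column of $G$ has the form $P_{\mathcal F}g$ with $g\in A_F^{1/2}H_{j^+}$. For such $g$,

$$\phi_a^TP_{\mathcal F}g=\phi_a^Tg=\psi_{a,j^+}^Tg=\psi_{a,j^+}^TP_{\mathcal F}g .$$

Consequently,

$$\|G^T\phi_a\|^2\le q_a(j^+)\,\|G\|_F^2 .\tag{17}$$

Set $\alpha_{a,j}=\|\tilde N_j^T\phi_a\|^2$. Then (15) follows from (17) and the orthonormality of the $\phi_a$.

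Now fix $a$, and put

$$D=\sum_j\tilde N_j^T\phi\phi^T\tilde N_j,\qquad\alpha=\mathrm{tr}\,D=\sum_j\alpha_{a,j},\qquad\Gamma=\Pi^\perp-D .$$

Since $u^TDu=\|\mathcal P(\phi u^T)\|_F^2$ and $D\Pi=0$, we have $0\preceq\Gamma\preceq I$. For $u$ in an orthonormal basis of $U^\perp$, use the directions

$$v_u=\phi u^T-\mathcal P(\phi u^T),\qquad V_u=A_F^{1/2}v_u .$$

We have $v_u=P_{\mathcal F}v_u\Pi^\perp$, and $v_u$ is orthogonal to every $\tilde N_j$. Hence $V_u$ is admissible.

Let $\sigma=\sum_u\sigma_{v_u}u$ and $\mathcal E=\mathbb E\sum_u\mathcal H(V_u)$. Because $\zeta=\omega^T\phi$, Lemma 1 gives

$$\mathbb E[\sigma\zeta^T\mid F,\mathcal Y_t]=\Gamma,\qquad\mathbb E\|\sigma\|^2=\mathbb E\,\mathrm{tr}\,\Gamma+\mathcal E .$$

Therefore

$$0\le\mathbb E(\zeta-\sigma)^T(I-\Omega)(\zeta-\sigma)\le n-m-\mathbb E\,\mathrm{tr}\,\Gamma+2\,\mathbb E\,\mathrm{tr}(\Omega\Gamma)+\mathcal E .$$

Using $\mathrm{tr}\,\Gamma\ge n-h-\alpha$ and (8), we get

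$$m\le\mathbb E\alpha+5h+\mathcal E .\tag{18}$$

It remains to bound $\mathcal E$. Put $G_j=A_F^{1/2}XL_j$. Then $\langle XL_j,V_u\rangle=\langle G_j-\mathcal PG_j,\phi u^T\rangle$, and (17) gives

$$\sum_u\langle XL_j,V_u\rangle^2\le2\lambda^2\|L_j\zeta\|^2+2q_a(t)\,\|P_{\mathcal F}G_j\|_F^2 .$$

By (8) and (6),

$$\sum_j\|L_j\zeta\|^2\le4\Delta\,\zeta^T\Omega\zeta,\qquad\sum_j\|P_{\mathcal F}G_j\|_F^2\le2\Delta\|A_F\|\,\|X\|^2\dim\mathcal F\le d^{2-c+o(1)} .$$

So the first term of (9) contributes at most $d^{-c+o(1)}(m+h+d\bar q_a(t))$.

For the second term, direct expansion gives

$$\sum_uV_u^TV_u=\lambda\Pi^\perp-2\lambda D+D',\qquad D'=\sum_u\mathcal P(\phi u^T)^TA_F\,\mathcal P(\phi u^T).$$

The matrix $D'$ is positive semidefinite, with trace at most $\|A_F\|\alpha$. Also $\mathbb E[\lambda\,\mathrm{tr}\,B]=0$, because $B_t$ is a martingale given $F$. By (6), the second term of (9) contributes at most $d^{-c+o(1)}(h+\mathbb E\alpha)$.

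By (10), $d\bar q_a(t)\le C(m+h)$. Thus $\mathcal E\le o(1)(m+h+\mathbb E\alpha)$, and (18) yields (16). □

### C. Proof of Theorem 1

*Step 1: The Search Cost.* Combining (10), (15) and (16), we have at each checkpoint

$$\bar q_a(t_i)\le\frac{Ch}d+\vartheta\sum_{l\le i}\bar q_a(t_l),\qquad\vartheta=(1+o(1))\frac{\theta_a^2\nu}d\to0 .$$

By induction, the right side is at most $(Ch/d)(1-\vartheta)^{-i}$. Hence, for every $t\le T+1$,

$$\bar q_a(t^+)\le d^{2c-1+o(1)}\exp\big((1+o(1))\theta_a^2t/d\big).\tag{19}$$

If $T\le\tau S_a$, this gives $\bar q_a(T+1)\le r^{\tau-1+2c+o(1)}$. Since $c$ is arbitrarily small, (7) proves part (a).

*Step 2: The Refinement Cost.* Suppose that the algorithm attains error $\varepsilon$ for every component throughout $\mathcal C_r$. By (7), (11) and (A3),

$$m_b(T+1)\ge(1-o(1))\frac{d}{\theta_b^2\varepsilon}-Cd\qquad(b\le p).\tag{20}$$

Fix $a$, and let $t_*=\lfloor(1-3c)S_a\rfloor$. For $b\ge a$ and $j\le\min(t_*,T+1)$, inequality (19) gives $\bar q_b(j^+)\le d^{-c+o(1)}$. On the other hand, (7) gives $\bar q_a(T+1)\ge1/2-o(1)$. So $T+1>t_*$.

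Apply Lemma 3 at time $T+1$ and sum (16) over $b\ge a$. By the second bound in (15), the queries $j\le t_*$ contribute $o(d)$ in total. By the first bound, each later query contributes at most one. Thus

$$\sum_{b\ge a}m_b(T+1)\le(1+o(1))(T+1-t_*)+o(d).$$

Comparison with (20) gives

$$T\ge(1-3c)S_a+(1-o(1))R_a-O(r).$$

Since $r=o(S_a)$ and $c$ is arbitrarily small, part (b) follows. □

## IV. An Algorithm with a Single Search Vector

One vector amplifies all $p$ components at once. Just before a component becomes dominant, we save a copy of the vector, and from then on we filter that component out of the original. Each saved copy is refined separately.

Several ingredients have precedents. Single-vector Krylov methods can recover several eigenvectors [13]. Gains that are first constant and then decreasing go back to [6], and optimized online rules were derived by methods of statistical mechanics in [21]. Our second-moment analysis of the unnormalized recursion follows the approach of [10].

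In this section $A\in\mathcal C_r$ is arbitrary, and all estimates are uniform in $A$. We fix a small $c>0$. The constants $C$ do not depend on $c$, and $r$ is large in terms of $c$.

### A. The Elementary Operations

Write

$$w_j=\phi_j^Tw,\qquad e(w)=w^TAw,\qquad e_0(w)=\sum_{j>p}\lambda_jw_j^2 .$$

For a fresh sample $x$, the variable $(\phi_j^Tx)(x^Tw)$ has mean $\lambda_jw_j$ and variance $\lambda_je(w)+\lambda_j^2w_j^2$.

*Step 1: Oja Updates.* The update $w'=w+\eta\,x(x^Tw)$ costs one inner product. For $a\le p$, it satisfies

$$\mathbb Ew_a'=(1+\eta\lambda_a)w_a,\qquad\mathrm{Var}\,w_a'\le C\eta^2e(w),\tag{21}$$

$$\mathbb Ee_0(w')\le(1+2\eta+2\eta^2)e_0(w)+\eta^2r\,e(w).\tag{22}$$

If $0\le\eta\le\theta_1/r$, then $\mathbb Ee(w')\le(1+C\eta)e(w)$. Consider a run $w(k)$ from a fixed $w(0)$, with deterministic gains in this range and $\sum_k\eta_k\le Cc\log r$. Iterating these bounds gives

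$$\mathbb Ew_a(k)=w_a(0)\prod_{i<k}(1+\eta_i\lambda_a),\qquad\mathrm{Var}\,w_a(k)\le r^{Cc-1}e(w(0)).\tag{23}$$

*Step 2: Sweeps.* Put $\eta=\theta_p/r$ and $\ell=\lceil cr\log r\rceil$. Define

$$\beta_0=1+2\eta+2\eta^2+\eta^2r,\qquad\beta_a=(1+\eta\lambda_a)^2,\qquad\chi_a=2\theta_p\theta_a-\theta_p^2 .$$

Then $\chi_1>\cdots>\chi_p=\theta_p^2$ and $\beta_a-\beta_0=(\chi_a+o(1))/r$.

A *sweep* consists of $\ell$ updates with gain $\eta$, followed by division by $\beta_0^{\ell/2}$. Set $\rho_a=(\beta_a/\beta_0)^{\ell/2}$, so that $\rho_a^2=r^{c\chi_a+o(1)}$.

*Lemma 4:* Suppose that $e(w)\le E$ and $\rho_a^2w_a^2\le E$ for all $a\le p$. The result $w'$ of a sweep satisfies

$$\mathbb Ee(w')\le CE,\qquad\mathbb Ew_a'=\rho_aw_a,\qquad\mathrm{Var}\,w_a'\le C\rho_a^2E/r .$$

*Proof:* Before the final division, (23) gives $\mathbb Ew_a(k)^2\le\beta_a^kw_a^2+r^{Cc-1}E$. By (22),

$$\mathbb Ee_0(w(k+1))\le\beta_0\,\mathbb Ee_0(w(k))+\frac Cr\sum_{a\le p}\mathbb Ew_a(k)^2 .$$

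Sum the resulting geometric series, using $\beta_a-\beta_0\ge1/(Cr)$ and $\beta_a^kw_a^2\le\beta_0^kE$. This gives $\mathbb Ee(w(k))\le C\beta_0^kE$ for $k\le\ell$. Then (21) yields

$$\mathrm{Var}\,w_a(\ell)\le C\eta^2E\sum_{k<\ell}\beta_a^{\ell-1-k}\beta_0^k\le C\beta_a^\ell E/r .$$

Dividing by $\beta_0^\ell$ completes the proof. □

*Step 3: Filters.* A *filter for component $b$* is the map

$$w\mapsto\frac1r\sum_{i=1}^rx_i(x_i^Tw)-(1+\theta_b)w,$$

with $r$ fresh samples. Coordinate $j$ of the result has mean $(\lambda_j-1-\theta_b)w_j$ and variance at most $2\lambda_je(w)/r$. In particular, a filter multiplies the expected value of $e$ by at most $C$.

To *remove* a set of components, apply the filter for each of them

$$J=\lceil\log r/\log(1/\delta)\rceil=o(\log r)$$

times. This costs $o(r\log r)$ inner products. Since $C^{pJ}=r^{o(1)}$, the result $w'$ satisfies

$$\mathbb Ee(w')\le r^{o(1)}e(w),\qquad\mathbb Ew_a'=\tau_aw_a,\qquad\mathrm{Var}\,w_a'\le r^{-1+o(1)}e(w)\tag{24}$$

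for $a\le p$. If $a$ is removed, then $|\tau_a|\le r^{-1+o(1)}$, because $\delta^J\le1/r$. Otherwise $|\tau_a|=r^{o(1)}$, because the $\theta_b$ are distinct.

### B. The Search Phase

Let $i_a=\lfloor1/(c\chi_a)\rfloor$. For small $c$, we have $1\le i_1<\cdots<i_p$. Start with $w$ equal to one sample. In round $i=1,\ldots,i_p$:

1) remove all components $b$ with $i_b<i$;
2) perform one sweep;
3) if $i=i_a$, save a copy of $w$ for component $a$.

The total cost is at most $(1+o(1))S_p$.

*Lemma 5:* With probability $1-o(\varepsilon)$, after every round $i$ we have

$$e(w)\le r^{1+o(1)},\qquad w_a^2=r^{ic\chi_a+o(1)}\ \text{ if }i\le i_a,\qquad w_a^2\le r^{c\chi_1+o(1)}\ \text{ if }i>i_a .$$

*Proof:* We use the Markov and Chebyshev inequalities with slack factor $\varepsilon^{-1}\log r=r^{o(1)}$. Each use fails with probability $o(\varepsilon)$, and the number of uses does not depend on $r$.

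The initial sample has $\mathbb Ee(w)=\mathrm{tr}A^2\le r+C$ and $\mathbb Ew_a^2\le C$. Lemma 4 with $E=r^{1+o(1)}$ gives the upper bounds after round one.

For the lower bounds after round one, view the sweep as a random matrix $\Phi$, independent of the initial sample. Apply Lemma 4 to $\phi_a$ with $E=r^{2c\chi_1}$. It shows that $\phi_a^T\Phi\phi_a\ge\rho_a/2$ with probability $1-o(\varepsilon)$. Given $\Phi$, the new $w_a$ is centered Gaussian with variance at least $\lambda_a(\phi_a^T\Phi\phi_a)^2$. Hence $|w_a|\ge\rho_a\varepsilon/\log r$ with probability $1-o(\varepsilon)$.

Now assume the claim after round $i-1$. By (24), the removal step keeps $e(w)\le r^{1+o(1)}$ and leaves each removed coordinate at most $r^{o(1)}$ in size. Each of the other leading coordinates is a positive power of $r$ in size and receives a fluctuation of at most $r^{o(1)}$. Its exponent is therefore unchanged.

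For the components not removed, $ic\chi_a\le1$. So Lemma 4 applies with $E=r^{1+o(1)}$. The sweep multiplies $w_a$ by $\rho_a$, with an additive error of at most $\rho_ar^{o(1)}$. This proves the claim after round $i$. □

Note that $i_ac\chi_a\ge1-c\chi_1$, and that $i_ac\chi_b\le\chi_b/\chi_a<1$ for $b>a$. On the event of Lemma 5, the copy saved for component $a$ therefore satisfies

$$e(w)\le r^{2c\chi_1}w_a^2,\qquad w_b^2\le r^{-\kappa}w_a^2\quad(b\le p,\ b\ne a).\tag{25}$$

Here $\kappa\in(0,1)$ does not depend on $c$, provided that $c$ is small.

### C. The Refinement Phase and Proof of Theorem 2

Condition on a saved copy $w(0)$ that satisfies (25), and write $\theta=\theta_a$. Run Oja updates with the deterministic gains defined by

$$u_0=r^{2c\chi_1},\qquad\eta_k=\frac{\theta u_k}{r(1+u_k)},\qquad u_{k+1}=\big(1-(1-c)\theta\eta_k\big)u_k .$$

Stop at the first $k_*$ with $u_{k_*}\le(1-c)\varepsilon$, and output $w^a=w(k_*)$.

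*Step 1: Cost.* Each update increases $1/u_k-\log u_k$ by at least

$$(1-c)\theta\eta_k(1+1/u_k)=(1-c)\theta^2/r .$$

It also decreases $\log u_k$ by at least $(1-c)\theta\eta_k$. By (A3),

$$k_*\le\frac r{(1-c)^2\theta^2\varepsilon}+Ccr\log r,\qquad\sum_{k<k_*}\eta_k\le Cc\log r .\tag{26}$$

*Step 2: Error.* Let $\pi_k=\mathbb Ew_a(k)$, so that $|\pi_k|\ge|w_a(0)|$. For small $c$, (23), (25) and (26) give

$$\mathrm{Var}\,w_a(k)+\sum_{b\le p,\ b\ne a}\mathbb Ew_b(k)^2\le r^{-\kappa/2}\pi_k^2\qquad(k\le k_*).\tag{27}$$

We claim that $\mathbb Ee_0(w(k))\le u_k\lambda_a\pi_k^2$. This holds at $k=0$ by (25). If it holds at $k$, then (22) and (27) give

$$\frac{\mathbb Ee_0(w(k+1))}{\lambda_a\pi_{k+1}^2}\le\frac{(1+2\eta_k+2\eta_k^2)u_k+\eta_k^2r(1+u_k)(1+o(1))}{(1+\eta_k\lambda_a)^2}=u_k\big(1-\theta\eta_k+o(\eta_k)\big).$$

The last expression is at most $u_{k+1}$ for large $r$, which proves the claim.

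By (27) and Chebyshev's inequality, $w_a(k_*)^2\ge(1-c/2)\pi_{k_*}^2$ with probability $1-o(\varepsilon)$. Also,

$$\mathrm{err}_a(w)\le\min\Big(1,\frac{e(w)-\lambda_aw_a^2}{\lambda_aw_a^2}\Big).$$

Adding the failure probability of the search phase, we obtain, for large $r$,

$$\mathbb E\,\mathrm{err}_a(w^a)\le\frac{1-c}{1-c/2}\,\varepsilon+o(\varepsilon)\le\varepsilon .$$

By (26), the search and the $p$ refinements together cost at most $(1+Cc+o(1))(S_p+R_1)$. Letting $c$ tend to zero sufficiently slowly proves the bound. Every sample after the first is used in exactly one inner product, and only $O(p)$ vectors are stored. For $p=1$, no filter is applied. □

## V. Concluding Remarks

Under (A1)–(A3), the tradeoff between computation and convergence raised in [5] has a sharp worst-case form. For one component, no algorithm in our class, rule (2) included, improves on the leading constant of the linear form of Oja's rule. For several components, computation can be shared during the search but not during high-accuracy refinement. We do not claim that (1) or (2) attains these bounds.

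Three questions remain open.

1) For $p>1$ and $\varepsilon$ of order $1/\log r$, our bounds can differ by a constant factor, which is at most $2+o(1)$.

2) Our hardest covariance has many small eigenvalues. We have not proved the lower bound for exact inner products when all the nonleading eigenvalues equal one. The proof uses the small eigenvalues only to reach (5). It therefore does cover the covariances $A_F$ if each product $(Xu)^T(Xv)$ carries an independent Gaussian error of standard deviation $d^{1/2-o(1)}\|u\|\|v\|$.

3) Repeated leading eigenvalues, a growing number of components and polynomially small errors lie outside our assumptions.
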